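\documentclass[aps,pra,11pt,onecolumn,nofootinbib,tightenlines]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Esc}{E_{\mathrm{sc}}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Strong Converse Exponent of One-Way Quantum State Redistribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the strong converse exponent of one-way quantum state redistribution, measured in fidelity, for every finite-dimensional pure source and all rates of qubits, classical bits, and net ebits. The formula is single-letter and has two R\'enyi parameters, which range over a triangle. When classical communication is free and the sender has no side information, it reduces to the $\alpha$-$z$ formula of Berta, Cheng, Rubboli, and Tomamichel for state merging. The result holds more generally for one-way conversions between two finite-dimensional pure states with an inaccessible reference, and it gives the exact parallel repetition rate of rank-one quantum games. We also construct sources, with one transferred qubit and large side information, whose entanglement-assisted exponent is arbitrarily close to the largest possible value, although the lower bound of George, Berta, and Tomamichel is arbitrarily close to zero.
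\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In quantum state redistribution, a pure state $\psi_{ABCR}$ is divided among Alice, who holds $AC$, Bob, who holds $B$, and a reference $R$ on which nobody acts. After one message from Alice, the system $A$ should be with Bob, the system $C$ should still be with Alice, and the global state should be intact. Devetak and Yard~\cite{DY08,YD09} showed that, for many independent copies, $q$ qubits and $e$ net ebits per copy suffice exactly when
\begin{align}
 e+q\geq H(A|B)_\psi,
 \qquad
 2q\geq I(A:R|B)_\psi .
 \label{eq:region}
\end{align}
State merging~\cite{HOW07} is the case of trivial $C$, and state splitting is the case of trivial $B$.

Outside the region \eqref{eq:region}, the optimal fidelity vanishes exponentially~\cite{BCT16,LWD16}. Its decay rate is the \emph{strong converse exponent}. For merging with free classical communication, Berta, Cheng, Rubboli, and Tomamichel~\cite{BCRT26} proved that this exponent is
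\begin{align}
 \max_{\alpha\in[1,2]}\frac{2(\alpha-1)}{\alpha}
 \left[H^{\uparrow}_{\alpha,\alpha/2}(A|B)_\psi-e\right].
 \label{eq:merging}
\end{align}
The exponents of merging and splitting with free entanglement and limited communication are also known~\cite{LY24,Dec26,Split26,GBT26}. For general redistribution, Leditzky, Wilde, and Datta~\cite{LWD16} gave lower bounds in terms of differences of R\'enyi entropies. George, Berta, and Tomamichel~\cite{GBT26} recently introduced a R\'enyi conditional mutual information that gives the exact exponent of a relaxed task, with non-signalling assistance and free backward communication. This is a further lower bound for the standard task, and they showed that it is not always tight. To our knowledge, the exponent of the standard task was unknown, even with free entanglement.

We determine it here. Let $F_n(e,q,c)$ be the optimal squared fidelity for $n$ copies with $e$ net ebits, $q$ qubits, and $c$ classical bits per copy. For every finite-dimensional source, we prove
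\begin{align}
 \lim_{n\to\infty}-\frac1n\log F_n(e,q,c)
 =\max_{\substack{\mu,\nu\geq0\\ \mu+\nu\leq1}}
 \bigl\{G(\mu,\nu)-\mu(e+q)-\nu(2q+c)\bigr\},
 \label{eq:intro-main}
\end{align}
where
\begin{align}
 G(\mu,\nu)=-2\log\inf_{\sigma,\hat\sigma,\tau,\hat\tau}
 \norm{\Bigl(\sigma_{AC}^{-\frac{1-\nu}{2}}\otimes\tau_B^{-\frac{\mu+\nu}{2}}\Bigr)
 \psi_{ABC}
 \Bigl(\hat\sigma_{C}^{-\frac{\nu}{2}}\otimes\hat\tau_{AB}^{-\frac{1-\mu-\nu}{2}}\Bigr)}_{\otimes}.
 \label{eq:intro-G}
\end{align}
The infimum runs over four faithful states on a single copy. The norm $\norm{T}_\otimes$ is the maximum of $|\Tr[T(a\otimes b)]|$ over operators $a:AC\to C$ and $b:B\to AB$ of unit Hilbert--Schmidt norm, so it is the largest singular value of a rearrangement of $T$. Equation~\eqref{eq:merging} is the edge $\nu=0$ of \eqref{eq:intro-main} for trivial $C$.

The proof uses no relation between the initial and the target state. Theorem~\ref{thm:main} therefore covers all one-way conversions between finite-dimensional pure states with a common inaccessible reference. With free entanglement and no communication, such conversions are the rank-one quantum games of Cooney, Junge, Palazuelos, and P\'erez-Garc\'ia~\cite{CJPP15}, who showed that their value is far from multiplicative. Corollary~\ref{cor:games} gives the exact rate at which the value decays under parallel repetition.

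The obstacle to extending the method of Ref.~\cite{BCRT26} is the following. In merging, Bob ends up with everything outside $R$. Uhlmann's theorem then supplies his optimal decoder, and only Alice's decoupling operation has to be designed. In redistribution, neither party ever holds the whole purification of $R$, and the two operations must be optimized together. We therefore work with the overlap between output and target as a bilinear form in one operator of Alice and one of Bob.

For the converse, we bound this form by a product of two weighted Hilbert--Schmidt norms and apply H\"older's inequality to the Kraus operators of the protocol. For achievability, a minimax argument shows that $G$ is additive. Pinching by universal states~\cite{HT16}, a tool also used in Ref.~\cite{BCRT26}, then produces two families of operators with controlled row and column norms. Combining both families with the same Gaussian coefficients gives the encoder and the decoder.

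Several of these ingredients come from operator space theory. Row and column norms, their dual description by four states, and their conversion into operators by random matrices are central to the operator space Grothendieck theorem~\cite{PS02,HM08,RV14}, which Ref.~\cite{CJPP15} uses to approximate the value of a single game. Our weighted norms are those of Pisier's interpolation between row and column spaces~\cite{Pisier96}. Reference~\cite{GBT26} also uses interpolation, between the trace norm and a dual Haagerup norm.

Finally, we show how far the earlier formulas can lie from \eqref{eq:intro-main}. With free entanglement, no source has exponent above $[2\log|A|-2q-c]_+$. Theorem~\ref{thm:separation} gives sources that come within $\varepsilon$ of this value at all rates, even for $|A|=2$, while the lower bound of Ref.~\cite{GBT26} is at most $\varepsilon$. The dimensions of $B$, $C$, and $R$ grow as $\varepsilon\to0$. With free classical communication, Alice's side information does not change the threshold $H(A|B)_\psi$. Nevertheless, for suitable sources it lowers the exponent from the largest possible value of \eqref{eq:merging} to nearly zero. Table~\ref{tab:cases} lists the closed forms of $G$ that we derive.

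\begin{table}[h]
\caption{Special cases of $G$ for state redistribution, proved in Proposition~\ref{prop:cases}. The first row recovers the theorem of Ref.~\cite{BCRT26}. In the last row, $F_{\mathrm{rec}}$ is the fidelity of recovery defined in \eqref{eq:Frec}.}
\label{tab:cases}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}l@{\qquad}l@{\qquad}l@{}}
\toprule
\textbf{Source} & \textbf{Parameters} & $G(\mu,\nu)$\\
\midrule
$C$ trivial (merging) & $\nu=0$ & $\mu H^\uparrow_{\alpha,\alpha/2}(A|B)_\psi$ with $\alpha=2/(2-\mu)$\\
$B$ trivial (splitting) & $\nu=0$ & $-2\log\max_{\omega_A}\lVert\psi_{AC}\,\omega_A^{\mu/2}\rVert_1$\\
$R$ trivial & all & $\mu\bigl[H_{1/(1-\mu)}(AB)_\psi-H_{1/(1+\mu)}(B)_\psi\bigr]$\\
arbitrary & $(\mu,\nu)=(0,1)$ & $-\log F_{\mathrm{rec}}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} defines $G$ and states the results that we quote. Section~\ref{sec:task} describes the protocols and states our theorems. Sections~\ref{sec:converse} and~\ref{sec:achievability} prove the converse and achievability, and Section~\ref{sec:conclusion} discusses the formula. Appendix~\ref{app:cases} treats the special cases and the effect of Alice's side information. Appendix~\ref{app:separation} constructs the sources of Theorem~\ref{thm:separation}.

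\section{Entropic quantities and preliminaries}
\label{sec:prelim}

\subsection{Notation and basic entropies}

We work in finite dimensions and take $\log$ to base two. The dimension of $X$ is $|X|$, its maximally mixed state is $\pi_X$, and $\mathcal{L}(X,X')$ is the space of operators from $X$ to $X'$. Schatten norms are written $\norm{\cdot}_p$, and $[x]_+:=\max\{x,0\}$. We set $\sigma^0:=I$ for every positive semidefinite $\sigma$, including singular ones. The squared fidelity is $F(\rho,\sigma):=\norm{\sqrt\rho\sqrt\sigma}_1^2$, and $\Phi_L$ is a maximally entangled state of Schmidt rank $L$.

We use the von Neumann quantities $H(A|B)=H(AB)-H(B)$ and $I(A:R|B)=H(A|B)-H(A|BR)$. The R\'enyi entropy is $H_\alpha(A)_\rho:=\frac{\alpha}{1-\alpha}\log\norm{\rho_A}_\alpha$. For $\alpha\in(1,2]$, the $\alpha$-$z$ conditional entropy~\cite{AD15,BCRT26} in \eqref{eq:merging} can be written as
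\begin{align}
 H^\uparrow_{\alpha,\alpha/2}(A|B)_\rho
 =\frac{\alpha}{1-\alpha}\log\inf_{\tau_B}
 \norm{\tau_B^{\frac{1-\alpha}{\alpha}}\rho_{AB}}_\alpha ,
 \label{eq:alpha-z}
\end{align}
where $\tau_B$ ranges over faithful states. The orders $1$ and $\infty$ are defined by limits.

\subsection{Weighted norms and the exponent function}

For $a\in\mathcal{L}(X,X')$, positive semidefinite operators $\sigma$ on $X$ and $\hat\sigma$ on $X'$, and $s\in[0,1]$, put
\begin{align}
 w_s(a|\sigma,\hat\sigma):=\Tr\bigl[\hat\sigma^{1-s}a\,\sigma^{s}a^\dagger\bigr].
\end{align}
In eigenbases of the two weights this equals $\sum_{i,k}\hat\sigma_i^{1-s}\sigma_k^s|a_{ik}|^2$. For a finite family $\ba=(a_j)_j$, let
\begin{align}
 W_s(\ba):=\max_{\sigma,\hat\sigma}\sum_jw_s(a_j|\sigma,\hat\sigma),
\end{align}
where the maximum is over states. At the endpoints we obtain the squared column and row norms,
\begin{align}
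 W_1(\ba)=\Bigl\lVert\sum_ja_j^\dagger a_j\Bigr\rVert_\infty,
 \qquad
 W_0(\ba)=\Bigl\lVert\sum_ja_ja_j^\dagger\Bigr\rVert_\infty .
 \label{eq:row-column}
\end{align}
The scalar H\"older inequality gives
\begin{align}
 w_s\leq w_1^{s}\,w_0^{1-s},
 \qquad
 W_s\leq W_1^{s}\,W_0^{1-s}.
 \label{eq:holder}
\end{align}

Let $u$ be a nonzero bilinear form on $\mathcal{L}(X,X')\times\mathcal{L}(Y,Y')$. For $s,t\in[0,1]$, define $Z_{s,t}(u)$ as the least $z$ for which there are states $\sigma,\hat\sigma,\tau,\hat\tau$ on $X,X',Y,Y'$ with
\begin{align}
 |u(a,b)|^2\leq z\;w_s(a|\sigma,\hat\sigma)\,w_t(b|\tau,\hat\tau)
 \qquad\text{for all }a,b .
 \label{eq:Z}
\end{align}
The least value exists by compactness, and $0<Z_{s,t}(u)<\infty$. The \emph{exponent function} is
\begin{align}
 G_u(\mu,\nu):=-\log Z_{1-\nu,\;\mu+\nu}(u)
 \quad\text{on}\quad
 \mathbb{T}:=\{(\mu,\nu):\mu,\nu\geq0,\ \mu+\nu\leq1\}.
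 \label{eq:G}
\end{align}

Mixing both weights with a fraction $\delta$ of the maximally mixed state multiplies $w_s$ by at least $1-\delta$. Hence $Z_{s,t}(u)$ is also the infimum of $z$ over faithful states. For faithful states, $w_s$ and $w_t$ are squared Hilbert space norms, and the best $z$ is the squared operator norm of the matrix of $u$ in orthonormal bases. This gives the expression \eqref{eq:intro-G}. Since operator norms of matrices are multiplicative, choosing product states also gives
\begin{align}
 Z_{s,t}(u\otimes u')\leq Z_{s,t}(u)\,Z_{s,t}(u').
 \label{eq:submult}
\end{align}
For two families with the same index set, we abbreviate $u(\ba,\bb):=\sum_ju(a_j,b_j)$.

\subsection{Auxiliary results}

\begin{proposition}[Lieb's concavity theorem {\cite{Lieb73}}]
\label{prop:lieb}
For every $a$ and $s\in[0,1]$, the function $(\sigma,\hat\sigma)\mapsto w_s(a|\sigma,\hat\sigma)$ is jointly concave.
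\end{proposition}

\begin{proposition}[Universal state {\cite{HT16}}]
\label{prop:universal}
Let $|X|\leq d$ and $g_m:=(m+1)^{d^2}$. There is a permutation-invariant state $\omega_{X^m}$ with at most $g_m$ distinct eigenvalues such that $\sigma\leq g_m\,\omega_{X^m}$ for every permutation-invariant state $\sigma$ on $X^m$. In particular, $\omega_{X^m}$ is faithful.
\end{proposition}

\begin{proposition}[Gaussian matrix series {\cite{Tropp15}}]
\label{prop:gaussian}
Let $(N_i)_i$ be finitely many complex $d_1\times d_2$ matrices, let $(\gamma_i)_i$ be independent real standard Gaussian variables, and set $v:=\max\{\lVert\sum_iN_i^\dagger N_i\rVert_\infty,\lVert\sum_iN_iN_i^\dagger\rVert_\infty\}$. Then
\begin{align}
 \mathbb{E}\Bigl\lVert\sum_i\gamma_iN_i\Bigr\rVert_\infty^2
 \leq2v\bigl(1+\ln(d_1+d_2)\bigr).
\end{align}
\end{proposition}

This follows by integrating Theorem~4.1.1 of Ref.~\cite{Tropp15}, which bounds the probability that the norm exceeds $x$ by $(d_1+d_2)\exp(-x^2/2v)$.

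The last result concerns the redistribution fidelity $F_n$, defined formally in Section~\ref{sec:task}. It is not needed for the formula \eqref{eq:intro-main}. We use it to locate the rates at which the exponent vanishes.

\begin{proposition}[Rate region and exponential strong converse {\cite{DY08,YD09,LWD16}}]
\label{prop:first-order}
Consider state redistribution of a pure state $\psi_{ABCR}$.
\begin{enumerate}
\item[(i)] If $e+q>H(A|B)_\psi$ and $2q>I(A:R|B)_\psi$, then $F_n(e,q,0)\to1$.
\item[(ii)] For each $\delta>0$ there is $\gamma=\gamma(\psi,\delta)>0$ such that $F_n(e,q,0)\leq2^{-\gamma n}$ for all $n$ whenever $e+q\leq H(A|B)_\psi-\delta$ or $2q\leq I(A:R|B)_\psi-\delta$.
\end{enumerate}
\end{proposition}

Part~(ii) is a consequence of Theorem~3.2 of Ref.~\cite{LWD16}.

\section{Quantum state redistribution and the strong converse exponent}
\label{sec:task}

Let $\psi_{XYR}$ be a pure initial state and $\varphi_{X'Y'R}$ a pure target state. Alice holds $X$ and must output $X'$, while Bob holds $Y$ and must output $Y'$. The \emph{overlap form} of this conversion is
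\begin{align}
 u(a,b):=\langle\varphi|\,a\otimes b\otimes I_R\,|\psi\rangle,
 \qquad a\in\mathcal{L}(X,X'),\quad b\in\mathcal{L}(Y,Y').
 \label{eq:overlap}
\end{align}
For $n$ copies it is $u^{\otimes n}$. We assume $u\neq0$, since otherwise every protocol has fidelity zero. \emph{State redistribution} is the case
\begin{align}
 X=AC,\qquad X'=C,\qquad Y=B,\qquad Y'=AB,\qquad \varphi=\psi,
\end{align}
in which $u(a,b)=\Tr[\psi_{ABC}(a\otimes b)]$.

A \emph{one-way protocol of size $(K,L,Q,M)$} starts with a shared state $|\xi\rangle=\sum_{k=1}^K\sqrt{\xi_k}|k\rangle_{K_A}|k\rangle_{K_B}$. Unless stated otherwise, this state is maximally entangled, so that $\xi_k=1/K$. Alice applies an instrument $\{\mathcal{A}_x:XK_A\to X'L_AJ\}_{x=1}^M$, where $|J|=Q$. She sends the quantum register $J$ and the outcome $x$ to Bob, who applies a channel $\mathcal{B}_x:YK_BJ\to Y'L_B$. The target is $\varphi\otimes\Phi_L$, with $\Phi_L$ on $L_AL_B$.

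If $\mathcal{A}_x$ has Kraus operators $S_{xy}$ and $\mathcal{B}_x$ has Kraus operators $T_{xz}$, the squared fidelity with the target is
\begin{align}
 F=\sum_{x,y,z}\bigl|\mathcal{U}(S_{xy},T_{xz})\bigr|^2,
 \qquad
 \mathcal{U}(S,T):=\sum_{k,l,i}\sqrt{\frac{\xi_k}{L}}\;
 u\bigl(\langle l,i|S|k\rangle,\langle l|T|k,i\rangle\bigr).
 \label{eq:kraus}
\end{align}
Here $k$, $l$, and $i$ label bases of the initial entanglement, the final entanglement, and $J$.

For rates $e\in\mathbb{R}\cup\{\infty\}$, $q\in[0,\infty)$, and $c\in[0,\infty]$, let $F_n(e,q,c)$ be the supremum of $F$ over all protocols for $\psi^{\otimes n}\to\varphi^{\otimes n}$ with
\begin{align}
 \log K-\log L\leq ne,\qquad \log Q\leq nq,\qquad \log M\leq nc .
 \label{eq:rates}
\end{align}
An infinite rate means that the resource is free. We use the convention $0\cdot\infty=0$.

\begin{theorem}[Exact strong converse exponent]
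\label{thm:main}
Let $\psi_{XYR}$ and $\varphi_{X'Y'R}$ be finite-dimensional pure states with overlap form $u\neq0$. For all rates as above, the limit $\Esc(e,q,c):=\lim_{n\to\infty}-\frac1n\log F_n(e,q,c)$ exists, and
\begin{align}
 \boxed{\;
 \Esc(e,q,c)=\max_{(\mu,\nu)\in\mathbb{T}}
 \bigl\{G_u(\mu,\nu)-\mu(e+q)-\nu(2q+c)\bigr\}\;}
 \label{eq:main}
\end{align}
The exponent is unchanged if $\xi$ may be any pure state of Schmidt rank at most $K$. For state redistribution,
\begin{align}
 \Esc(e,q,c)>0
 \quad\Longleftrightarrow\quad
 e+q<H(A|B)_\psi\ \text{ or }\ 2q+c<I(A:R|B)_\psi .
 \label{eq:positivity}
\end{align}
\end{theorem}

Section~\ref{sec:converse} proves the inequality $\geq$ in \eqref{eq:main}, and Section~\ref{sec:achievability} proves $\leq$. Free classical communication restricts the maximum to the edge $\nu=0$, and free entanglement restricts it to the edge $\mu=0$.

In a rank-one quantum game~\cite{CJPP15}, a referee prepares $\psi$, keeps $R$, and hands the other two systems to the players. The players share an arbitrary finite-dimensional state but cannot communicate. They win if the returned systems, together with $R$, pass the projection onto $\varphi$. Let $\omega_n^*$ be the supremum of their probability of winning $n$ parallel instances.

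\begin{corollary}[Parallel repetition of rank-one games]
\label{cor:games}
Every finite-dimensional rank-one quantum game with overlap form $u\neq0$ satisfies
\begin{align}
 \lim_{n\to\infty}(\omega_n^*)^{1/n}=\min_{s\in[0,1]}Z_{s,1-s}(u).
\end{align}
\end{corollary}

\begin{proof}
After purifying the shared state, a strategy is a protocol with arbitrary $\xi$ and $L=Q=M=1$. Conversely, a protocol with $Q=M=1$ becomes a strategy when $L_AL_B$ is discarded, which cannot lower the fidelity. Apply Theorem~\ref{thm:main} with $e=\infty$ and $q=c=0$.
\end{proof}

Our second theorem shows that converse bounds which remain valid under free backward communication can miss almost all of the exponent.

\begin{theorem}[Maximal effect of backward communication]
\label{thm:separation}
Let $d\geq2$. State redistribution of any finite-dimensional pure source with $|A|=d$ satisfies $\Esc(\infty,q,c)\leq[2\log d-2q-c]_+$. For every $\varepsilon>0$, there is such a source with the following two properties.
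\begin{enumerate}
\item[(i)] For all $q$ and $c$, we have $\Esc(\infty,q,c)\geq[2\log d-2q-c]_+-\varepsilon$.
\item[(ii)] With one quantum message from Bob to Alice and no message from Alice to Bob, $n$ copies can be redistributed with squared fidelity at least $2^{-\varepsilon n}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:separation}. Since Bob's message can be teleported, part~(ii) bounds the exponent in Theorem~1.2 of Ref.~\cite{GBT26} by $\varepsilon$ at every rate. That backward communication can strictly lower the exponent was first shown in Proposition~1.4 of the same reference.

\section{Converse}
\label{sec:converse}

\begin{lemma}[One-shot converse]
\label{lem:one-shot}
For every $(\mu,\nu)\in\mathbb{T}$, every one-way protocol of size $(K,L,Q,M)$, with arbitrary Schmidt coefficients $\xi_k$, satisfies
\begin{align}
 F\leq2^{-G_u(\mu,\nu)}\left(\frac{KQ}{L}\right)^{\mu}\bigl(Q^2M\bigr)^{\nu}.
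\end{align}
\end{lemma}

\begin{proof}
Put $s=1-\nu$ and $t=\mu+\nu$, so that $s+t=1+\mu$. Choose states satisfying \eqref{eq:Z} with $z=Z:=Z_{s,t}(u)$.

Fix $x$ and add zero Kraus operators until the matrix $[\mathcal{U}(S_{xy},T_{xz})]_{y,z}$ is square. Mixing the Kraus operators by unitaries does not change $\mathcal{A}_x$ or $\mathcal{B}_x$, and it multiplies this matrix by arbitrary unitaries on the left and right. By the singular value decomposition we may take the matrix to be diagonal. Then
\begin{align}
 F=\sum_{x,y}|\mathcal{U}(S_{xy},T_{xy})|^2 .
 \label{eq:diagonal}
\end{align}

Let $\Xi:=\sum_k\xi_k^{1/(1+\mu)}$, and let $\eta$ be the diagonal state with entries $\eta_k:=\xi_k^{1/(1+\mu)}/\Xi$. Concavity of the power function gives $\Xi^{1+\mu}\leq K^\mu$, and hence $\xi_k\leq K^\mu\eta_k^s\eta_k^t$. We insert this and \eqref{eq:Z} into the definition of $\mathcal{U}$ and apply the Cauchy--Schwarz inequality to the sum over $(k,l,i)$. The result is
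\begin{align}
 |\mathcal{U}(S,T)|^2\leq\frac{ZK^\mu}{L}\;
 w_s\bigl(S\,\big|\,\sigma\otimes\eta,\ \hat\sigma\otimes I_{L_AJ}\bigr)\;
 w_t\bigl(T\,\big|\,\tau\otimes\eta\otimes I_J,\ \hat\tau\otimes I_{L_B}\bigr).
 \label{eq:amplitude-bound}
\end{align}
Define
\begin{align}
 p_{xy}:=\Tr\bigl[S_{xy}(\sigma\otimes\eta)S_{xy}^\dagger\bigr],
 \qquad
 p'_{xy}:=\Tr\bigl[T_{xy}(\tau\otimes\eta\otimes\pi_J)T_{xy}^\dagger\bigr].
\end{align}
Then $\sum_{x,y}p_{xy}=1$, and $\sum_yp'_{xy}=1$ for each $x$. Every Kraus operator is a contraction. By \eqref{eq:holder}, the factor $w_s$ in \eqref{eq:amplitude-bound} is therefore at most $p_{xy}^s(LQ)^{1-s}$ for $S=S_{xy}$, and the factor $w_t$ is at most $(Qp'_{xy})^tL^{1-t}$ for $T=T_{xy}$. Substituting into \eqref{eq:diagonal}, we obtain
\begin{align}
 F\leq Z\left(\frac{K}{L}\right)^{\mu}Q^{\mu+2\nu}\sum_{x,y}p_{xy}^{\,1-\nu}\,(p'_{xy})^{\mu+\nu}.
\end{align}
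Since $p'_{xy}\leq1$, we may lower its exponent from $\mu+\nu$ to $\nu$. H\"older's inequality then bounds the sum by $(\sum p_{xy})^{1-\nu}(\sum p'_{xy})^\nu=M^\nu$.
\end{proof}

\begin{theorem}[Finite-block converse]
\label{thm:converse}
For all $n\geq1$, all rates, and all $(\mu,\nu)\in\mathbb{T}$,
\begin{align}
 F_n(e,q,c)\leq2^{-n\left[G_u(\mu,\nu)-\mu(e+q)-\nu(2q+c)\right]} .
\end{align}
The bound also holds when the initial entangled state has arbitrary Schmidt coefficients.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:one-shot} to $u^{\otimes n}$, and use \eqref{eq:submult} and \eqref{eq:rates}.
\end{proof}

\section{Achievability}
\label{sec:achievability}

We first prove that equality holds in \eqref{eq:submult}. From this we obtain operator families whose overlap, row norms, and column norms match the converse. We then turn these families into protocols. Throughout this section, $d$ is the largest of $|X|$, $|X'|$, $|Y|$, and $|Y'|$.

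\subsection{Dual formula and additivity}

\begin{lemma}[Dual formula]
\label{lem:dual}
For all $s,t\in[0,1]$,
\begin{align}
 Z_{s,t}(u)=\sup_{\ba,\bb\neq0}\frac{|u(\ba,\bb)|^2}{W_s(\ba)\,W_t(\bb)} .
 \label{eq:dual}
\end{align}
In particular, $u\mapsto\sqrt{Z_{s,t}(u)}$ is a norm.
\end{lemma}

\begin{proof}
Call the supremum $N^2$. Summing \eqref{eq:Z} over a pair of families with the Cauchy--Schwarz inequality gives $N^2\leq Z_{s,t}(u)$.

For the other direction, regard a pair $v=(a,b)$ as a vector in a real Euclidean space. For a quadruple of states $\theta=(\sigma,\hat\sigma,\tau,\hat\tau)$, let $H_\theta$ be the real symmetric matrix of the quadratic form
\begin{align}
 v^{\mathsf T}H_\theta v:=N\,w_s(a|\sigma,\hat\sigma)+N\,w_t(b|\tau,\hat\tau)-2\operatorname{Re}u(a,b).
\end{align}
Every real positive semidefinite matrix $\Gamma$ of trace one has the form $\sum_jv_jv_j^{\mathsf T}$ with $v_j=(a_j,b_j)$. By the definition of $N$ and the inequality between arithmetic and geometric means,
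\begin{align}
 \max_\theta\Tr[H_\theta\Gamma]
 =N\,W_s(\ba)+N\,W_t(\bb)-2\operatorname{Re}u(\ba,\bb)\geq0 .
\end{align}
The function $\Tr[H_\theta\Gamma]$ is continuous and linear in $\Gamma$. It is continuous in $\theta$, and concave by Proposition~\ref{prop:lieb}. Both variables range over compact convex sets. The minimax theorem~\cite{Sion58} therefore gives a single $\theta$ with $H_\theta\geq0$.

Now replace $(a,b)$ by $(\zeta\lambda a,b/\lambda)$, and optimize over phases $\zeta$ and $\lambda>0$. This yields \eqref{eq:Z} with $z=N^2$.
\end{proof}

\begin{lemma}[Additivity]
\label{lem:additivity}
For all $s,t\in[0,1]$, we have $Z_{s,t}(u\otimes u')=Z_{s,t}(u)\,Z_{s,t}(u')$.
\end{lemma}

\begin{proof}
By \eqref{eq:submult} and \eqref{eq:dual}, it suffices to show that
\begin{align}
 W_s(\ba\otimes\ba')\leq W_s(\ba)\,W_s(\ba'),
 \label{eq:W-mult}
\end{align}
where $\ba\otimes\ba':=(a_j\otimes a'_k)_{j,k}$. This is the known multiplicativity of $p\to p$ norms of completely positive maps~\cite{DJKR06}, and we include a short proof.

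The cases $s=0$ and $s=1$ follow from \eqref{eq:row-column}. For $0<s<1$, put $p=1/s$ and $\mathcal{N}(P):=\sum_ja_jPa_j^\dagger$. By duality of Schatten norms, $W_s(\ba)$ is the maximum of $\norm{\mathcal{N}(P)}_p/\norm{P}_p$ over nonzero $P\geq0$.

Let $E$ be an auxiliary system. The quantity $\sum_jw_s(a_j\otimes I_E|\sigma_{XE},\hat\sigma_{X'E})$ is unchanged when both states are conjugated by the same unitary on $E$. Averaging over that unitary and using Proposition~\ref{prop:lieb}, we bound it by
\begin{align}
 \sum_jw_s(a_j\otimes I_E|\sigma_X\otimes\pi_E,\hat\sigma_{X'}\otimes\pi_E)
 =\sum_jw_s(a_j|\sigma_X,\hat\sigma_{X'})\leq W_s(\ba).
\end{align}
Thus tensoring $\mathcal{N}$ with an identity map does not increase its norm. Writing $\mathcal{N}\otimes\mathcal{N}'$ as the composition $(\mathcal{N}\otimes\mathrm{id})\circ(\mathrm{id}\otimes\mathcal{N}')$ of two positive maps proves \eqref{eq:W-mult}.
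\end{proof}

\subsection{Pinching and symmetrization}

Let $\mathcal{C}$ be the set of triples $(f,x,y)\in\mathbb{R}^3$ for which there are $m\geq1$ and families $\ba,\bb$ on $m$ copies with
\begin{align}
 \begin{gathered}
 |u^{\otimes m}(\ba,\bb)|^2\geq2^{-mf},\\
 W_1(\ba)\leq1,\qquad W_0(\ba)\leq2^{m(y-x)},\qquad
 W_0(\bb)\leq1,\qquad W_1(\bb)\leq2^{mx}.
 \end{gathered}
 \label{eq:families}
\end{align}
In Section~\ref{sec:ach-proof}, such a triple will give the exponent $f$ whenever $e+q\geq x$ and $2q+c\geq y$. The next lemma identifies $G_u$ as the support function of $\mathcal{C}$.

\begin{lemma}[Variational identity]
\label{lem:support}
For every $(\mu,\nu)\in\mathbb{T}$,
\begin{align}
 G_u(\mu,\nu)=\inf_{(f,x,y)\in\mathcal{C}}\{f+\mu x+\nu y\}.
 \label{eq:support}
\end{align}
In particular, $G_u$ is concave and upper semicontinuous.
\end{lemma}

\begin{proof}
Put $s=1-\nu$, $t=\mu+\nu$, and $Z=Z_{s,t}(u)$. Note that $(1-s)(y-x)+tx=\mu x+\nu y$. For families satisfying \eqref{eq:families}, the relations \eqref{eq:submult}, \eqref{eq:dual}, and \eqref{eq:holder} give $Z^m\geq2^{-m(f+\mu x+\nu y)}$. This proves the inequality $\leq$ in \eqref{eq:support}.

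For the reverse inequality, fix $m$ and write $g=g_m$. In the rest of the proof, all weights are the universal states on $X^m$, $X'^m$, $Y^m$, and $Y'^m$, and we omit them from the notation. Lemma~\ref{lem:additivity} says that no choice of weights for $u^{\otimes m}$ achieves a constant below $Z^m$. Hence there are $a$ and $b$ with
\begin{align}
 w_s(a)=w_t(b)=1,\qquad|u^{\otimes m}(a,b)|^2\geq Z^m .
\end{align}

Split $a$ into the pieces $P'aP$, where $P$ and $P'$ are spectral projections of $\omega_{X^m}$ and $\omega_{X'^m}$. There are at most $g^2$ pieces, and their values of $w_s$ sum to one. Split $b$ in the same way. By the triangle inequality, some pair of pieces $a_\star,b_\star$ satisfies
\begin{align}
 |u^{\otimes m}(a_\star,b_\star)|^2\geq g^{-8}Z^m .
 \label{eq:piece-overlap}
\end{align}
On a single piece both weights act as scalars, so the first inequality in \eqref{eq:holder} is an equality. Therefore
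\begin{align}
 w_1(a_\star)^s\,w_0(a_\star)^{1-s}\leq1,
 \qquad
 w_1(b_\star)^t\,w_0(b_\star)^{1-t}\leq1 .
 \label{eq:piece-norms}
\end{align}

For a permutation $\varpi$ of the $m$ copies, let $V_\varpi$ be the corresponding unitary on each system, and set
\begin{align}
 a_\varpi:=\frac{V_\varpi a_\star V_\varpi^\dagger}{\sqrt{m!}},
 \qquad
 b_\varpi:=\frac{V_\varpi b_\star V_\varpi^\dagger}{\sqrt{m!}} .
\end{align}
The form $u^{\otimes m}$ is invariant under simultaneous permutations, so these families satisfy $u^{\otimes m}(\ba,\bb)=u^{\otimes m}(a_\star,b_\star)$. The operator $\sum_\varpi a_\varpi^\dagger a_\varpi$ is permutation-invariant, and so is the maximally mixed state on its top eigenspace. Proposition~\ref{prop:universal} then gives
\begin{align}
 W_1(\ba)\leq g\Tr\Bigl[\omega_{X^m}\sum_\varpi a_\varpi^\dagger a_\varpi\Bigr]=g\,w_1(a_\star).
\end{align}
The same argument applies to $W_0(\ba)$, $W_1(\bb)$, and $W_0(\bb)$. With \eqref{eq:piece-overlap} and \eqref{eq:piece-norms}, this yields
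\begin{align}
 \frac{|u^{\otimes m}(\ba,\bb)|^2}
 {W_1(\ba)^s\,W_0(\ba)^{1-s}\,W_1(\bb)^t\,W_0(\bb)^{1-t}}\geq g^{-10}Z^m .
 \label{eq:flat}
\end{align}

The left side is unchanged when either family is rescaled, so we may assume $W_1(\ba)=W_0(\bb)=1$. Define $(f,x,y)\in\mathcal{C}$ by requiring equality throughout \eqref{eq:families}. Then \eqref{eq:flat} reads
\begin{align}
 f+\mu x+\nu y\leq G_u(\mu,\nu)+\frac{10\,d^2\log(m+1)}{m}.
\end{align}
Letting $m\to\infty$ completes the proof.
\end{proof}

For $r_1,r_2\in\mathbb{R}\cup\{\infty\}$, define
\begin{align}
 \Lambda(r_1,r_2):=\max_{(\mu,\nu)\in\mathbb{T}}\{G_u(\mu,\nu)-\mu r_1-\nu r_2\}.
\end{align}
The maximum is attained and finite by Lemma~\ref{lem:support}.

\begin{proposition}[Families at prescribed rates]
\label{prop:families}
For all $r_1,r_2\in\mathbb{R}\cup\{\infty\}$ and $\delta>0$, there is $(f,x,y)\in\mathcal{C}$ with
\begin{align}
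 f\leq\Lambda(r_1,r_2)+\delta,\qquad x\leq r_1,\qquad y\leq r_2 .
\end{align}
\end{proposition}

\begin{proof}
The overlap, $W_0$, and $W_1$ are all multiplicative under tensor products of families. Given two points of $\mathcal{C}$, tensor powers realize them at a common block length, and a further tensor product realizes their midpoint.

The set $\mathcal{C}$ is also closed under adding nonnegative multiples of
\begin{align}
 (1,0,0),\qquad(0,0,1),\qquad(1,-1,-1).
 \label{eq:directions}
\end{align}
The first two directions only weaken \eqref{eq:families}. To add $h(1,-1,-1)$, multiply $\bb$ by $2^{-mh/2}$.

Let $\mathcal{D}$ be the closure of $\mathcal{C}+\{(0,h,0):h\geq0\}$. It is nonempty, closed, and convex. Suppose first that $r_1$ and $r_2$ are finite, and write $\Lambda=\Lambda(r_1,r_2)$. If $(\Lambda,r_1,r_2)\notin\mathcal{D}$, there is a nonzero vector $(\lambda,\mu,\nu)$ with
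\begin{align}
 \lambda\Lambda+\mu r_1+\nu r_2<\inf_{(f,x,y)\in\mathcal{D}}\{\lambda f+\mu x+\nu y\}.
\end{align}
The infimum is thus bounded below. The direction $(0,1,0)$ and the directions \eqref{eq:directions} force $\mu\geq0$, $\nu\geq0$, and $\lambda\geq\mu+\nu$. In particular $\lambda>0$, so we may normalize $\lambda=1$, and then $(\mu,\nu)\in\mathbb{T}$. Lemma~\ref{lem:support} gives $\Lambda+\mu r_1+\nu r_2<G_u(\mu,\nu)$, which contradicts the definition of $\Lambda$.

Hence $(\Lambda,r_1,r_2)\in\mathcal{D}$. Some point of $\mathcal{C}$ therefore exceeds $(\Lambda,r_1,r_2)$ by at most $\delta/2$ in each coordinate. Adding $\frac\delta2(1,-1,-1)$ to this point proves the claim.

If $r_1$ or $r_2$ is infinite, delete the corresponding coordinate before taking the closure. The same argument then applies with the corresponding multiplier equal to zero.
\end{proof}

\subsection{Gaussian encoding and decoding}

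The following construction adapts the random-matrix step of the operator space Grothendieck theorem~\cite{PS02,RV14} to protocols with messages and returned entanglement.

\begin{lemma}[From families to protocols]
\label{lem:rounding}
Let $F^\star$ be the optimal squared fidelity of one-way protocols of size $(K,L,Q,M)$ with a maximally entangled initial state. Put $\kappa:=2\bigl(1+\ln(2dKLQM)\bigr)$. All nonzero families $\ba,\bb$ satisfy
\begin{align}
 F^\star\geq\frac{|u(\ba,\bb)|^2}
 {\kappa^2\,\max\bigl\{W_1(\ba),\frac{K}{LQM}W_0(\ba)\bigr\}\,
 \max\bigl\{W_0(\bb),\frac{L}{KQ}W_1(\bb)\bigr\}} .
 \label{eq:rounding}
\end{align}
\end{lemma}

\begin{proof}
Take independent real standard Gaussian variables $\gamma_{jklix}$. For $x=1,\dots,M$, define
\begin{align}
 S_x:=\sum_{j,k,l,i}\gamma_{jklix}\;a_j\otimes|l,i\rangle\langle k|,
 \qquad
 T_x:=\sum_{j,k,l,i}\gamma_{jklix}\;b_j\otimes|l\rangle\langle k,i| .
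\end{align}
Collect these operators into $S:=\sum_xS_x\otimes|x\rangle$ and $T:=\sum_xT_x\otimes|x\rangle\langle x|$.

Fix a realization with $S,T\neq0$. The operators $S_x/\norm{S}_\infty$ form part of an instrument, which we complete by adding Kraus operators to the outcome $x=1$. Each $T_x/\norm{T}_\infty$ is a contraction, which we complete to a channel. The added Kraus operators contribute nonnegative terms to \eqref{eq:kraus}. By the Cauchy--Schwarz inequality,
\begin{align}
 \Bigl|\sum_x\mathcal{U}(S_x,T_x)\Bigr|
 \leq\sqrt{MF^\star}\,\norm{S}_\infty\norm{T}_\infty .
 \label{eq:realization}
\end{align}
This also holds if $S$ or $T$ vanishes.

The two parties use the same Gaussian coefficients, so
\begin{align}
 \mathbb{E}\sum_x\mathcal{U}(S_x,T_x)=\sqrt{KL}\,QM\;u(\ba,\bb).
 \label{eq:mean}
\end{align}
The variance parameters of $S$ and $T$ in Proposition~\ref{prop:gaussian} are
\begin{align}
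 v_S=\max\{LQM\,W_1(\ba),\,K\,W_0(\ba)\},
 \qquad
 v_T=\max\{L\,W_1(\bb),\,KQ\,W_0(\bb)\}.
\end{align}
For each of the two matrices, the numbers of rows and columns sum to at most $2dKLQM$. Therefore $\mathbb{E}\norm{S}_\infty^2\leq\kappa v_S$ and $\mathbb{E}\norm{T}_\infty^2\leq\kappa v_T$. Taking expectations in \eqref{eq:realization}, and using \eqref{eq:mean} and the Cauchy--Schwarz inequality, we find
\begin{align}
 KLQ^2M^2\,|u(\ba,\bb)|^2\leq MF^\star\kappa^2v_Sv_T .
\end{align}
This is \eqref{eq:rounding}.
\end{proof}

\subsection{The achievability proof}
\label{sec:ach-proof}

\begin{theorem}[Upper bound on the exponent]
\label{thm:achievability}
For all rates,
\begin{align}
 \limsup_{n\to\infty}-\frac1n\log F_n(e,q,c)\leq\Lambda(e+q,\,2q+c).
\end{align}
\end{theorem}

\begin{proof}
Fix $\delta>0$ and apply Proposition~\ref{prop:families} with $r_1=e+q$ and $r_2=2q+c$. Let $\ba,\bb$ be families on $m$ copies that realize the resulting point $(f,x,y)$. The finite rates
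\begin{align}
 e':=x-q,\qquad c':=[y-2q]_+
\end{align}
satisfy $e'\leq e$ and $c'\leq c$. At block length $n$, choose $Q=\lfloor2^{nq}\rfloor$, $M=\lfloor2^{nc'}\rfloor$, and
\begin{align}
 (K,L)=
 \begin{cases}
 (\lfloor2^{ne'}\rfloor,\,1),&e'\geq0,\\
 (1,\,\lceil2^{-ne'}\rceil),&e'<0.
 \end{cases}
\end{align}
These sizes obey \eqref{eq:rates}, and
\begin{align}
 \frac{KQ}{L}\geq2^{nx-2},\qquad\frac{LQM}{K}\geq2^{n(y-x)-2}.
 \label{eq:sizes}
\end{align}

Write $n=km+j$ with $0\leq j<m$, and fix single-copy contractions $a_0,b_0$ with $u(a_0,b_0)\neq0$. Apply Lemma~\ref{lem:rounding} to $u^{\otimes n}$ and the families $\ba^{\otimes k}\otimes a_0^{\otimes j}$ and $\bb^{\otimes k}\otimes b_0^{\otimes j}$.

The numerator in \eqref{eq:rounding} is at least $2^{-kmf}|u(a_0,b_0)|^{2j}$. By \eqref{eq:families} and \eqref{eq:sizes}, the two maxima in the denominator are at most $2^{m|y-x|+2}$ and $2^{m|x|+2}$, independently of $n$. All dimensions grow at most exponentially, so $\kappa=O(n)$. The limit superior is therefore at most $f\leq\Lambda(e+q,2q+c)+\delta$, and $\delta$ was arbitrary.
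\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:converse} and~\ref{thm:achievability} give the existence of the limit and the formula \eqref{eq:main}. The converse allows arbitrary $\xi$, whereas the protocols use maximally entangled states, so the two models have the same exponent.

Now consider state redistribution. For finite $r_1$ and finite $r_2\geq0$, we have
\begin{align}
 \Lambda(r_1,r_2)=\Esc\bigl(r_1-r_2/2,\;r_2/2,\;0\bigr).
 \label{eq:no-cbits}
\end{align}
By Proposition~\ref{prop:first-order}(i), this vanishes when $r_1>H(A|B)_\psi$ and $r_2>I(A:R|B)_\psi$. Letting both rates decrease to their thresholds gives
\begin{align}
 G_u(\mu,\nu)\leq\mu H(A|B)_\psi+\nu I(A:R|B)_\psi
 \qquad\text{on }\mathbb{T}.
 \label{eq:tangent}
\end{align}
Since $\Esc\geq0$, it follows that $\Esc=0$ when neither inequality on the right of \eqref{eq:positivity} holds.

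If one of them holds and the rates are finite, then \eqref{eq:no-cbits} and Proposition~\ref{prop:first-order}(ii) give $\Lambda(r_1,r_2)\geq\gamma>0$, where $\gamma$ does not depend on the other rate. Proposition~\ref{prop:families} and \eqref{eq:support} show that the value of $\Lambda$ at an infinite rate is the infimum of its values at finite rates. The bound therefore persists when the other rate is infinite.
\end{proof}

\section{Conclusion and discussion}
\label{sec:conclusion}

For finite-dimensional pure states, the strong converse exponent of one-way state redistribution is the Legendre transform of one additive function on a triangle. The three resources enter only through $e+q$ and $2q+c$. The protocols that attain the exponent have $K=1$ or $L=1$, so they never borrow entanglement and return it.

The function $G_u$ is the value of a convex program on a single copy. Indeed, $w_s$ is homogeneous of degree one in its pair of weights. By the proof of Lemma~\ref{lem:dual}, $\sqrt{Z_{s,t}(u)}$ is thus the least common trace of four positive semidefinite weights for which $2\operatorname{Re}u(a,b)\leq w_s(a)+w_t(b)$ for all $a$ and $b$. This constraint is convex by Proposition~\ref{prop:lieb}.

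The edge $\mu=0$ explains the difference from Ref.~\cite{GBT26}. For redistribution, $\nu\mapsto G_u(0,\nu)$ is concave, starts at zero, and ends at $-\log F_{\mathrm{rec}}$. At that endpoint, \eqref{eq:tangent} is the Fawzi--Renner inequality~\cite{FR15}. The corresponding function in Theorem~1.1(vii) of Ref.~\cite{GBT26} is also concave and has the same endpoints, but it is nondecreasing. Their exponent therefore never exceeds $-\log F_{\mathrm{rec}}$. Our function need not be monotone. For the sources of Appendix~\ref{app:separation}, it rises almost to $2\log|A|$ and then falls almost to zero.

Our results concern a single forward message, a pure target, and rates in the strong converse regime. We have not determined the exponent for interactive protocols or mixed targets, nor the rate at which the error vanishes inside the region \eqref{eq:region}.

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}

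\section{Special cases and side information at the sender}
\label{app:cases}

The fidelity of recovery~\cite{SW15} of the source is
\begin{align}
 F_{\mathrm{rec}}:=\max_{\mathcal{R}:B\to AB}F\bigl(\psi_{ABR},\mathcal{R}(\psi_{BR})\bigr),
 \label{eq:Frec}
\end{align}
where the maximum is over channels.

\begin{proposition}[Closed forms]
\label{prop:cases}
Let $u$ be the overlap form of state redistribution for $\psi_{ABCR}$.
\begin{enumerate}
\item[(a)] If $C$ is trivial, then $G_u(\mu,0)=\mu H^\uparrow_{\alpha,\alpha/2}(A|B)_\psi$ with $\alpha=2/(2-\mu)$.
\item[(b)] If $B$ is trivial, then $G_u(\mu,0)=-2\log\max_{\omega_A}\lVert\psi_{AC}\,\omega_A^{\mu/2}\rVert_1$, where $\omega_A$ ranges over states.
\item[(c)] If $R$ is trivial, then $G_u(\mu,\nu)=\mu\bigl[H_{1/(1-\mu)}(AB)_\psi-H_{1/(1+\mu)}(B)_\psi\bigr]$.
\item[(d)] For every source, $G_u(0,1)=-\log F_{\mathrm{rec}}$.
\end{enumerate}
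\end{proposition}

\begin{proof}
(a) Here $s=1$ and $t=\mu$. Alice's operator is a bra $a=\langle v|$, with $w_1(a)=\langle v|\sigma|v\rangle$. Fix faithful $\tau_B$ and $\hat\tau_{AB}$, and put
\begin{align}
 O:=\tau_B^{-\mu/2}\,\psi_{AB}\,\hat\tau_{AB}^{-(1-\mu)/2}.
\end{align}
The maximum of $|u(a,b)|^2/w_\mu(b)$ over $b$ is $\langle v|\Tr_B[OO^\dagger]|v\rangle$. Thus \eqref{eq:Z} is equivalent to $\Tr_B[OO^\dagger]\leq z\sigma$, and optimizing over $\sigma$ gives $z=\norm{O}_2^2$.

Since $1/\alpha=1/2+(1-\mu)/2$, H\"older's inequality gives $\norm{O}_2\geq\lVert\tau_B^{-\mu/2}\psi_{AB}\rVert_\alpha$. Equality is approached by faithful perturbations of the state $\hat\tau\propto|\tau_B^{-\mu/2}\psi_{AB}|^\alpha$. Finally, $\mu=2(\alpha-1)/\alpha$, so the claim follows from \eqref{eq:alpha-z}.

(b) Bob's operators are vectors $|b_j\rangle$ in $A$. Put $V:=\sum_j|b_j\rangle\langle j|$ and $S:=\sum_j|j\rangle\otimes a_j$. Then
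\begin{align}
 W_\mu(\bb)=\lVert VV^\dagger\rVert_{1/\mu},\qquad
 W_1(\ba)=\norm{S}_\infty^2,\qquad
 u(\ba,\bb)=\Tr[\psi_{AC}VS].
\end{align}
The maximum of $|u(\ba,\bb)|$ over contractions $S$ is $\lVert\psi_{AC}(VV^\dagger)^{1/2}\rVert_1$. For $\mu>0$, the normalization $W_\mu(\bb)=1$ means that $VV^\dagger=\omega_A^\mu$ for a state $\omega_A$. For $\mu=0$, the choice $VV^\dagger=I$ is optimal. Now apply Lemma~\ref{lem:dual}.

(c) Without a reference, $u=u_{\mathrm{in}}\otimes u_{\mathrm{out}}$. Here $u_{\mathrm{in}}(a,b)=(a\otimes b)|\psi\rangle$ acts on bras, and $u_{\mathrm{out}}(a,b)=\langle\psi|(a\otimes b)$ acts on kets. Let $\Psi$ be the coefficient matrix of $\psi$ across the cut $AC:B$. Then
\begin{align}
 Z_{s,t}(u_{\mathrm{in}})
 =\inf_{\sigma,\tau}\bigl\lVert\sigma^{-s/2}\,\Psi\,(\tau^{\mathsf T})^{-t/2}\bigr\rVert_\infty^2
 =\norm{\Psi}_{2/(s+t)}^2 .
\end{align}
In the last equality, the bound $\geq$ is H\"older's inequality. The bound $\leq$ follows by taking both states diagonal in the Schmidt bases and proportional to the singular values of $\Psi$ raised to the power $2/(s+t)$, perturbed to be faithful. As $s+t=1+\mu$, the result is $2^{\mu H_{1/(1+\mu)}(B)_\psi}$.

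The same calculation across the cut $C:AB$, with $1-s$ and $1-t$ in place of $s$ and $t$, gives $Z_{s,t}(u_{\mathrm{out}})=2^{-\mu H_{1/(1-\mu)}(AB)_\psi}$. Lemma~\ref{lem:additivity} completes the proof.

(d) Here $s=0$ and $t=1$. The conditions $W_0(\ba)\leq1$ and $W_1(\bb)\leq1$ say that $S:=\sum_ja_j\otimes\langle j|$ and $V:=\sum_jb_j\otimes|j\rangle$ are contractions. Moreover, $u(\ba,\bb)=\langle\psi|SV|\psi\rangle$. By Uhlmann's theorem~\cite{Uhlmann76}, the maximum of $|u(\ba,\bb)|^2$ over $S$ is $F(\psi_{ABR},\sum_jb_j\psi_{BR}b_j^\dagger)$. Completing the $b_j$ to a channel cannot decrease this fidelity, so Lemma~\ref{lem:dual} gives $Z_{0,1}(u)=F_{\mathrm{rec}}$.
\end{proof}

Part~(a) and Theorem~\ref{thm:main} recover \eqref{eq:merging}. Parts~(a) and~(c) together determine the extremes of the exponent over all sources with a given marginal $\psi_{AB}$. Handing part of the reference to Alice cannot lower the optimal fidelity, because she can leave it untouched. Consequently,
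\begin{align}
 \max_{\mu\in[0,1]}\mu\bigl[H_{\frac1{1-\mu}}(AB)_\psi-H_{\frac1{1+\mu}}(B)_\psi-e\bigr]
 &\leq\Esc(e,0,\infty)\nonumber\\
 &\leq\max_{\alpha\in[1,2]}\frac{2(\alpha-1)}{\alpha}
 \bigl[H^\uparrow_{\alpha,\alpha/2}(A|B)_\psi-e\bigr].
 \label{eq:range}
\end{align}
The left side is attained for trivial $R$ and the right side for trivial $C$. The expression on the left is the one in the converse bound for $e+q$ of Ref.~\cite{LWD16}.

The two sides can be far apart. Let $\psi_{AB}=\pi_A\otimes\beta^{\otimes k}$, where $\beta$ is a faithful qubit state that is not maximally mixed. The right side of \eqref{eq:range} is then $[\log|A|-e]_+$ for every $k$. The left side is
\begin{align}
 \max_{\mu\in[0,1]}\mu\bigl[\log|A|-e-k\,h(\mu)\bigr],
 \qquad
 h(\mu):=H_{\frac1{1+\mu}}(\beta)-H_{\frac1{1-\mu}}(\beta).
\end{align}
The function $h$ is positive and increasing on $(0,1]$. For fixed $e$ and $\delta>0$, the bracket is therefore negative on $[\delta,1]$ once $k$ is large. Hence the left side tends to zero as $k\to\infty$. In this example the side information acts as an embezzling state~\cite{vDH03}.

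\section{Sources for which backward communication removes the exponent}
\label{app:separation}

The construction superposes many branches, so that shifting the branch index by one barely changes the state. This device comes from embezzlement and coherent state exchange~\cite{vDH03,LTW13}. Here the shift replaces a small forward transfer by a large backward one.

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
The general upper bound follows from \eqref{eq:main}, \eqref{eq:tangent}, and $I(A:R|B)\leq2\log|A|$.

\emph{The source.} Fix integers $m,D\geq2$. Let $R=R_1\cdots R_{2m-1}$, where $|R_k|=d$ for odd $k$ and $|R_k|=D$ for even $k$. Let $P_k$ be a copy of $R_k$, which we call its partner. For $i=1,\dots,m$, define
\begin{align}
 C_i:=P_1\cdots P_{2i-2},\qquad B_i:=P_{2i}\cdots P_{2m-1},
\end{align}
where an empty product is one-dimensional. Set $C:=\bigoplus_iC_i$ and $B:=\bigoplus_iB_i$.

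Let $|\psi_i\rangle\in A\otimes B_i\otimes C_i\otimes R$ be the state in which every $R_k$ is maximally entangled with its partner, with $A$ in the role of $P_{2i-1}$. These states are orthonormal. The source is
\begin{align}
 |\psi\rangle:=\frac1{\sqrt m}\sum_{i=1}^m|\psi_i\rangle .
\end{align}
In branch $i$, Alice holds the first $2i-1$ partners before redistribution and the first $2i-2$ partners afterwards.

\emph{Proof of (ii).} For $i<m$, we have $B_i=P_{2i}P_{2i+1}B_{i+1}$ and $C_{i+1}=C_iP_{2i-1}P_{2i}$. Acting coherently on all summands with $i<m$, Bob moves $P_{2i}$ into a message register, places $P_{2i+1}$ in his output $A$, and keeps $B_{i+1}$. Alice, again coherently, combines $C_i$, her system $A$, and the message into $C_{i+1}$.

Both maps are partial isometries and can be completed to channels. Together they send the initial branch $\psi_i$ to the target branch $\psi_{i+1}$ for $i<m$, and they annihilate $\psi_m$. The squared fidelity is thus at least $(1-1/m)^2$. Choose $m$ with $(1-1/m)^2\geq2^{-\varepsilon}$ and apply the protocol to each copy.

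\emph{Proof of (i).} Fix $\nu\in(0,1)$ and write $Z:=Z_{1-\nu,\nu}$. First consider a single partner of dimension $\Delta$, maximally entangled with the reference, and use maximally mixed weights in \eqref{eq:Z}. There are three cases.
\begin{itemize}
\item If the partner stays with Alice, the overlap form is $b\Tr[a]/\Delta$ with $b$ a scalar. The product of the weighted norms is $\norm{a}_2^2|b|^2/\Delta$, so $Z\leq1$. The same holds if it stays with Bob.
\item If it moves from Alice to Bob, the form is $ab/\Delta$ for a bra $a$ and a ket $b$. The product of the weighted norms is $\Delta^{-2(1-\nu)}\norm{a}_2^2\norm{b}_2^2$, so $Z\leq\Delta^{-2\nu}$.
\item If it moves from Bob to Alice, the form is $ba/\Delta$ for a ket $a$ and a bra $b$. The product of the weighted norms is $\Delta^{-2\nu}\norm{a}_2^2\norm{b}_2^2$, so $Z\leq\Delta^{-2(1-\nu)}$.
\end{itemize}

The overlap form of the source is $u=\frac1m\sum_{i,j}u_{ij}$, where $u_{ij}(a,b):=\langle\psi_j|a\otimes b\otimes I_R|\psi_i\rangle$. On the relevant summands, $u_{ij}$ is a tensor product of the elementary forms above. Extending the weights by zero on the other summands preserves \eqref{eq:Z}.

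For $j=i$, only $P_{2i-1}$ moves, and it moves forward. For $j<i$, the partners $P_{2j-1},\dots,P_{2i-1}$ move forward. For $j>i$, the partners $P_{2i},\dots,P_{2j-2}$ move backward. In the last two cases, at least one moving partner has dimension $D$. By \eqref{eq:submult},
\begin{align}
 \sqrt{Z(u_{ii})}\leq d^{-\nu},
 \qquad
 \sqrt{Z(u_{ij})}\leq D^{-\min\{\nu,1-\nu\}}\quad(i\neq j).
\end{align}
Since $\sqrt Z$ is a norm by Lemma~\ref{lem:dual}, we obtain
\begin{align}
 G_u(0,\nu)\geq-2\log\Bigl(d^{-\nu}+(m-1)\,D^{-\min\{\nu,1-\nu\}}\Bigr).
 \label{eq:example-G}
\end{align}

With $m$ fixed as in the proof of (ii), choose $\nu\in(0,1)$ with $2(1-\nu)\log d\leq\varepsilon/2$. Then choose $D$ so large that the right side of \eqref{eq:example-G} is at least $2\nu\log d-\varepsilon/2$. For $2q+c\leq2\log d$, Theorem~\ref{thm:main} gives
\begin{align}
 \Esc(\infty,q,c)\geq\nu\,(2\log d-2q-c)-\frac\varepsilon2
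 \geq2\log d-2q-c-\varepsilon .
\end{align}
For larger rates, the claim follows from $\Esc\geq0$.
\end{proof}

\end{document}
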